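# A Tight Trade-off Between Stages and Samples in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who runs noisy experiments on an unknown model from a class of size $N$, and who must plan them in at most $S$ stages. We ask how many more samples this learner needs than the best fully adaptive one. Without noise, $1+\log_2N$ stages cost nothing. With Gaussian noise, we show that the worst-case overhead is $\Theta(\log(2+N/S))$ for every $S$ above a constant multiple of $\log N$. Thus $N^{0.99}$ stages are no better than $O(\log N)$ stages, and constant overhead is possible exactly when $S=\Omega(N)$. For arbitrary observation distributions, the same formula holds when also $S\le N^{1-c}$, for any fixed $c>0$. The upper bound simulates any adaptive algorithm in batches. The lower bound is a best-arm identification problem in which the adaptive algorithm gains only a constant amount of information. It also shows that polylogarithmically many policy switches can increase the minimax regret of a stochastic bandit by a power of the horizon.

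## 1 Introduction

Choosing each experiment in the light of earlier outcomes is central to sequential testing (Chernoff, 1959), bandit optimization, and reinforcement learning. In clinical trials and deployed systems, however, revising a plan is much more expensive than collecting one more sample. This has motivated algorithms that work in a few batches or that rarely switch policy.

For many specific models, such restrictions are nearly harmless. A common design principle is to revise the plan only after a constant amount of information has been gained. A model from a class of size $N$ carries at most $\ln N$ nats, which suggests that $O(\log N)$ stages should suffice for every problem.

Without noise, this is true by the halving argument (e.g., Hegedüs, 1995). Plan the queries that the optimal algorithm would make if each received the most common answer among the consistent models, and replan at the first surprise. Every surprise halves the set of consistent models, and no query is wasted. To our knowledge, the cost of limited adaptivity for general *noisy* problems has remained open.

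In this paper, we determine this cost up to a constant factor. With $O(\log N)$ stages the overhead is $\Theta(\log N)$, and removing it takes exponentially more stages.

**Related work.** For independent arms, $O(\log\log T)$ batches give near-minimax regret at horizon $T$ (Perchet et al., 2016; Gao et al., 2019). An iterated logarithm of the number of arms suffices for optimal best-arm identification (Agarwal et al., 2017). Linear bandits admit determinant-based switching rules (Abbasi-Yadkori et al., 2011), with nearly matching lower bounds for adversarial contexts (Ruan et al., 2021).

For general function classes, Kong et al. (2021), Xiong et al. (2023), and Zhao et al. (2024) bound both the regret and the number of switches under eluder-type conditions. They do not compare against the best algorithm for the given class.

The closest question to ours is that of Ghuge et al. (2021). They compare $r$-round and fully adaptive policies for covering problems with $N$ scenarios, obtaining ratios of roughly $N^{1/r}$. There, the scenario determines the outcomes. The adaptivity hierarchy of Canonne and Gur (2017) is also noiseless.

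Our general setting is essentially that of Foster et al. (2021, 2023), whose upper and lower bounds are separated by the estimation complexity $\log N$. From their lower bounds we borrow the device of running an algorithm on a reference model. Other borrowed techniques are credited where they are used.

**Contributions.**

- We simulate any algorithm for a Gaussian problem in $S$ batches with overhead $O(\log(2+N/S))$, provided that $S$ exceeds a constant multiple of $\log N$. For arbitrary observations, we obtain overhead $O(\log N)$ with $O(\log N)$ batches.
- We prove a matching lower bound for every $S$. It holds even if the learner watches each observation and ends its stages at data-dependent times.
- We show that no switching budget polynomial in $\log N$ and $\log T$ guarantees minimax regret up to polylogarithmic factors in $T$.

## 2 Problem Setting and Preliminaries

A *problem* consists of a finite action set $\mathcal X$, a finite set of models $\Theta$, and a finite set of answers, some of which are declared correct for each model. Playing $x$ under model $\theta$ yields an independent sample from a known distribution $P_\theta(x)$. For instance, $x$ may be a policy and the sample a trajectory. After sampling, the learner returns an answer. Its *error* is the largest probability, over $\theta\in\Theta$, that this answer is incorrect.

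The problem is *Gaussian* if $P_\theta(x)=\mathcal N(f_\theta(x),1)$. It is a *Gaussian bandit* if, in addition, the correct answers are the maximizers of $f_\theta$. For bandits we also consider the regret
$$R_T=\sum_{t=1}^T\Big(\max_x f_\theta(x)-f_\theta(x_t)\Big).$$

We use two notions of limited adaptivity, both allowing randomization.

- An **$S$-stage algorithm** works in at most $S$ stages. At the start of each, it chooses a list of actions. It plays them in order, sees each sample immediately, and may abandon the list at any time.
- An **$S$-batch algorithm** is an $S$-stage algorithm that always completes its lists.

An algorithm that draws its actions from a distribution, and switches that distribution at most $S-1$ times, is an $S$-stage algorithm.

Let $n^\star\ge1$ be the smallest sample budget with which an unrestricted algorithm has error at most $1/10$. Let $n_S\ge1$ be the smallest budget with which an $S$-stage algorithm has error at most $1/5$. The *price of $S$ stages* is
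$$G(N,S)=\sup\ n_S/n^\star,$$
where the supremum is over Gaussian problems with at most $N$ models and finite $n^\star$. The two error levels are chosen for concreteness. Our upper bound permits any fixed gap between them, and our lower bound holds for any $S$-stage error below $4/5$.

We write $\mathrm{TV}$ for total variation distance, and
$$H(P,Q)=\Big(1-\int\sqrt{dP\,dQ}\Big)^{1/2}$$
for the Hellinger metric. Recall that $\mathrm{TV}\le\sqrt2H$.

## 3 The Price of Limited Adaptivity

### 3.1 Algorithm and Upper Bound

Fix an arbitrary algorithm $\mathsf A$ that takes $n$ samples. Our first result simulates $\mathsf A$ exactly when the mean function lies in a known linear space. The number of batches does not depend on $n$.

**Lemma 1 (Exact simulation).** *Let $\mathcal V$ be a $d$-dimensional space of functions on $\mathcal X$. There is a batched algorithm with the following properties whenever the observations are $\mathcal N(f(x),1)$ for some $f\in\mathcal V$. Its answer has the same distribution as that of $\mathsf A$. In expectation, it takes at most $7n$ samples and $1+9d$ batches.*

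The simulator keeps a stock of unused data, from which it manufactures the samples that $\mathsf A$ requests. It refills the stock by repeating a single action until a determinant doubles.

Lemma 1 with $d\le N$ handles $S=\Omega(N)$. For smaller $S$, Algorithm 1 first shortens the list of candidate models. Each preliminary batch is designed for a reference model. Either this reference is an adequate substitute for the truth, or the batch tends to increase the weight of the truth by a constant factor.

> **Algorithm 1: Batched simulation**
>
> **Input:** Algorithm $\mathsf A$, list size $L\in\{1,\dots,N\}$, accuracy $\eta\in(0,1)$. For non-Gaussian problems, $L=1$.
>
> Set $J=\lceil 9\eta^{-1}\ln(eN/L)\rceil$ and $n'=\lceil288n/\eta^3\rceil$. Draw $j^\star$ uniformly from $\{1,\dots,J\}$. For $j=1,2,\dots$:
>
> 1. Let $w_j$ be the distribution on $\Theta$ proportional to the square root of the likelihood of the data so far.
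> 2. For each $x$, choose $\bar P_j(x)\in\{P_\theta(x):\theta\in\Theta\}$ to minimize the radius of the smallest closed Hellinger ball around it whose $w_j$-weight exceeds $1/2$.
> 3. Define an algorithm $\mathsf B_j$ as follows.
>    - For Gaussian problems, apply Lemma 1 to the span of the mean function of $\bar P_j$ and all $f_\theta$ with $w_j(\theta)>1/L$. Halt with an arbitrary answer before exceeding $7n/\eta$ samples or $10L/\eta$ batches.
>    - Otherwise, run $\mathsf A$ on artificial samples from $\bar P_j$, taking no real samples.
> 4. If $j=j^\star$, run $\mathsf B_j$ and return its answer.
> 5. Let $\mu_j(x)$ be the expected number of plays of $x$ by $\mathsf A$ under $\bar P_j$, plus the same quantity for $\mathsf B_j$. Play one batch of $n'$ independent actions from $q_j\propto\mu_j$.

Step 1 is a tempered posterior (e.g., Zhang, 2006). Step 2 is the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016).

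**Theorem 2 (Upper bound).** *Under every $\theta\in\Theta$, the answer distributions of Algorithm 1 and $\mathsf A$ are within total variation distance $9\eta$. Algorithm 1 always uses at most $10(L+\ln(eN))/\eta$ batches and $O(\eta^{-4}n\ln(eN/L))$ samples.*

### 3.2 Hard Instances and Main Result

Place a slightly biased coin at each internal vertex of a deep binary tree. The task is to name a path whose turns agree with the biases somewhat more often than chance. An adaptive learner tosses the current coin once and follows the outcome. This succeeds while revealing almost nothing about the biases. A learner with few stages cannot know in advance which coins its path will meet.

Two further steps make the number of models linear in $S$. We let the vertices share a small pool of coins, and we keep only a small set of bias vectors.

**Theorem 3 (Lower bound).** *There is a universal constant $C$ for which the following holds. Let $S,K\ge1$ be integers, let $\alpha\in[\frac1{10K},\frac1{10}]$, and set*
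$$n=10^{12}K^2S,\qquad m=Kn,\qquad T=(50m)^2.$$
*There is a Gaussian bandit with means in $[-1,1]$ and at most $S\alpha^{-CK}$ models such that:*

1. *An adaptive algorithm with $n$ samples has error at most $\alpha$.*
2. *Every $S$-stage algorithm with at most $m$ samples has error at least $4/5$.*
3. *An adaptive algorithm has $\mathbb ER_T\le n+\alpha m$ under every model. Every $S$-stage algorithm has $\mathbb ER_T\ge m/5$ under some model.*

**Main result.** The two theorems combine to give the trade-off.

**Theorem 4 (Main result).** *For all $N\ge2$ and $S\ge1800\ln(eN)$,*
$$G(N,S)=\Theta\big(\ln(2+N/S)\big),$$
*with universal constants. The same holds with batches in place of stages. If also $S\le N^{1-c}$ for a fixed $c>0$, it holds for arbitrary observation distributions, with constants depending on $c$.*

*Proof.* For the upper bound, apply Theorem 2 to an optimal algorithm, with $\eta=1/90$ and $L=\min\{N,\lfloor S/1800\rfloor\}$. For arbitrary observations take $L=1$, and note that $\ln N\le c^{-1}\ln(N/S)$.

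For the lower bound, apply Theorem 3 with $\alpha=1/10$ and $K=\lfloor\ln(N/S)/(C\ln10)\rfloor$ when this is at least one. This gives $G(N,S)\ge K$. Otherwise $N/S$ is bounded by a constant, and a trivial problem gives $G(N,S)\ge1$. ∎

### 3.3 Comparisons to Existing Bounds

| Number of stages | Noiseless (halving) | Gaussian noise (ours) |
|---|---|---|
| $1800\ln(eN)\le S\le N^{1-c}$ | $1$ | $\Theta(\log N)$ |
| $S=N/k$, with $2\le k\le\sqrt N$ | $1$ | $\Theta(\log k)$ |
| $S\ge N$ | $1$ | $\Theta(1)$ |

*Table 1: Worst-case sample overhead for large $N$.*

- **Information gain.** The lower bounds for stochastic problems cited in Section 1 require a number of rounds that is at most polylogarithmic in $N$ and the horizon. Ours requires $\Omega(N)$ stages for constant overhead. Moreover, under every model, the transcript of our adaptive algorithm has KL divergence $16\ln(1/\alpha)$ from its law under unbiased coins. Hence no function of the information that an algorithm gains bounds the stages needed to match it up to a constant factor.

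- **Cumulative regret.** Take $\alpha=1/(10K)$ and $S=K^p$ for a fixed integer $p$. Then $\ln N=O(K\ln K)$ and $K=\Theta(T^{1/(2p+6)})$. By Theorem 3, every $S$-stage algorithm suffers at least $K/6$ times the minimax regret. Since $p$ is arbitrary, any budget polynomial in $\log N$ and $\log T$ can lose a power of $T$.

- **Fewer stages.** The condition on $S$ in Theorem 4 is necessary up to a factor $O(\log\log N)$. Consider identifying $\theta\in[N]$ from $f_\theta(x)=M\mathbf 1\{x\ge\theta\}$, with $x\in[N]$ and $M$ large. Binary search gives $n^\star\le\lceil\log_2N\rceil$. Once the noise and private randomness are fixed, a list of length at most $m$ has at most $m+1$ outcomes as $\theta$ varies. Thus $(n_S+1)^S\ge4N/5$, and the price exceeds every power of $\log N$ when $S=o(\log N/\log\log N)$.

## 4 Conclusion

We have shown that planning Gaussian experiments in $S$ stages costs a factor $\Theta(\log(2+N/S))$ in the worst case, once $S$ is at least a constant multiple of $\log N$. The results concern sample complexity, and we have not optimized constants or computation. Two questions remain open: the price for non-Gaussian observations when $S=N^{1-o(1)}$, and a matching upper bound for cumulative regret.

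# Appendix

## A Auxiliary Results

We begin with two standard facts, proved here for completeness. The first compares runs of one algorithm under two models.

**Lemma 5.** *Let $\eta\in(0,1)$. Suppose that an algorithm takes a bounded number of samples, and plays each $x$ at most $\mu(x)$ times in expectation under $\bar P$. If $\sum_x\mu(x)H^2(P(x),\bar P(x))\le\eta^3$, then its answer distributions under $P$ and $\bar P$ are within total variation distance $3\eta$.*

*Proof.* Charge $h(x)=H^2(P(x),\bar P(x))$ for playing $x$. If the total charge never exceeds $s\le1$, then the two transcript distributions have affinity $1-H^2\ge1-s$. This follows by fixing the private randomness and inducting on the number of samples, since $(1-h)(1-(s-h))\ge1-s$ for $0\le h\le s$.

Now abort the algorithm just before its charge exceeds $\eta^2$. The transcripts of this modified algorithm under the two models can be coupled to agree except with probability $\sqrt2\eta$. By Markov's inequality, the abort occurs with probability at most $\eta$ under $\bar P$. Outside these two events, the original answers agree. ∎

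The second fact concerns the median in Step 2.

**Lemma 6.** *For any $x$ and any distribution $P$, the models $\theta$ with $H(P_\theta(x),P)\ge\frac13H(\bar P_j(x),P)$ have $w_j$-weight at least $1/2$.*

*Proof.* Let $r=H(\bar P_j(x),P)$. Suppose that the models with $H(P_\theta(x),P)<r/3$ have weight above $1/2$. A ball of radius less than $2r/3$ around any one of them contains them all. Hence some ball of radius less than $2r/3$ around $\bar P_j(x)$ has weight above $1/2$, and so contains one of these models. The triangle inequality gives $r<r$, a contradiction. ∎

## B Analysis of the Simulation

### B.1 Proof of Lemma 1

We combine three known techniques:

- Gaussian data thinning (e.g., Neufeld et al., 2024);
- online leverage sampling (Cohen et al., 2016);
- repeating an action until a determinant grows by a constant factor, so that the log-determinant counts the switches (Abbasi-Yadkori et al., 2011; Bogunovic et al., 2022).

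If $d=0$, no samples are needed. If $n\le d$, we run $\mathsf A$ itself. Otherwise, choose a basis of $\mathcal V$ and write $f(x)=\phi(x)^\top\beta$. The vectors $\phi(x)$ span $\mathbb R^d$.

**Construction.** The first batch consists of $n$ actions $x_1,\dots,x_n$, with repetitions allowed, that maximize the determinant of $V_0=\sum_i\phi(x_i)\phi(x_i)^\top$. In particular, $V_0\succ0$. With $y_i$ denoting the samples, initialize the stock as $V=V_0$ and $s=\sum_i\phi(x_i)y_i$.

When $\mathsf A$ requests $x$, put $\phi=\phi(x)$, $\ell=\phi^\top V^{-1}\phi$, and $p=\min\{1,4\ell\}$. Then perform two steps.

1. *Refill.* With probability $p$, play a batch of $k=1+\lceil1/\ell\rceil$ copies of $x$. In that case, add $k\phi\phi^\top$ to $V$, and add $\phi$ times the sum of the new samples to $s$.
2. *Withdraw.* Draw $g\sim\mathcal N(0,1)$ and give $\mathsf A$ the value
$$y=\phi^\top V^{-1}s+\sqrt{1-\phi^\top V^{-1}\phi}\;g.$$
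Replace $(V,s)$ by $(V-\phi\phi^\top,\ s-\phi y)$.

The matrix $V$ remains positive definite, because either a refill with $k\ge2$ occurs or $\ell<1/4$. In particular, the square root is defined.

**Exactness.** Condition on the private randomness of $\mathsf A$, the values given to it so far, and the refill decisions so far. These determine $V$. We claim that conditionally $s\sim\mathcal N(V\beta,V)$.

This holds initially and is preserved by a refill. In a withdrawal, $(y,s)$ is jointly Gaussian with
$$\mathbb Ey=\phi^\top\beta,\qquad\operatorname{Var}y=1,\qquad\operatorname{Cov}(s,y)=\phi.$$
Hence $s-\phi y$ is independent of $y$, with mean $(V-\phi\phi^\top)\beta$ and covariance $V-\phi\phi^\top$. This proves the claim, and shows that every value given to $\mathsf A$ has the correct conditional distribution.

**Samples.** A request with $\ell>0$ costs $pk\le2p+p/\ell\le6$ samples in expectation, and one with $\ell=0$ costs nothing. The total number $M$ of samples therefore satisfies $\mathbb EM\le7n$.

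**Batches.** A request with a refill multiplies $\det V$ by $1+(k-1)\ell\ge2$. A request without one has $\ell<1/4$, and multiplies it by $1-\ell\ge e^{-4\ell/3}=e^{-p/3}$. The conditional expected increase of $\ln\det V$ is thus at least $p\ln2-p/3\ge p/3$. Summing over requests,
$$\mathbb E[\text{number of refills}]\le3\,\mathbb E\ln\frac{\det V_{\rm final}}{\det V_0}.\tag{1}$$

Let $V_{\rm all}\succeq V_{\rm final}$ be the design matrix of all $M$ real samples. By the Cauchy–Binet formula, the design matrix of a uniformly random $n$-subset of them has expected determinant $\binom nd\binom Md^{-1}\det V_{\rm all}$. By the choice of $V_0$,
$$\det V_{\rm final}\le\frac{\binom Md}{\binom nd}\det V_0\le\Big(\frac{eM}n\Big)^d\det V_0.$$
Jensen's inequality now bounds (1) by $3d\ln(7e)\le9d$. ∎

### B.2 Proof of Theorem 2

The algorithm uses at most $J-1+10L/\eta$ batches and $(J-1)n'+7n/\eta$ samples, which gives the stated budgets.

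Fix the true model $\theta^\star$. For the analysis, omit Step 4 and continue the loop for all $J$ iterations, so that $j^\star$ is independent of the loop. Call iteration $j$ *far* if
$$\sum_x\mu_j(x)H^2(\bar P_j(x),P_{\theta^\star}(x))>\eta^3.$$
Call it *bad* if it is far and $w_j(\theta^\star)\le1/L$.

**Iterations that are not bad.** At most $L-1$ models have weight above $1/L$, so the span in Step 3 has dimension at most $L$. By Lemma 1 and Markov's inequality, the answers of $\mathsf B_j$ and $\mathsf A$ are within distance $2\eta$ under $\bar P_j$, and also under each model of weight above $1/L$. For non-Gaussian problems this is immediate, since $L=1$.

If $w_j(\theta^\star)>1/L$, the distance under $\theta^\star$ is therefore at most $2\eta$. If $j$ is not far, we apply Lemma 5 to both $\mathsf A$ and $\mathsf B_j$. The distance under $\theta^\star$ is then at most $3\eta+2\eta+3\eta=8\eta$.

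**Progress in far iterations.** Let $\rho(\theta)=\mathbb E_{x\sim q_j}H^2(P_\theta(x),P_{\theta^\star}(x))$, and define $\bar\rho$ in the same way for $\bar P_j$. Since $\mu_j$ has total mass at most $8n$, a far iteration has $\bar\rho>\eta^3/(8n)$.

We claim that $E=\{\theta:\rho(\theta)<\bar\rho/36\}$ has weight below $3/4$. Suppose otherwise. By Lemma 6, at every $x$ there are models in $E$ of total weight at least $1/4$ that are at least a third as far from the truth as $\bar P_j(x)$ is. Squaring and averaging over $x\sim q_j$ gives $\sum_{\theta\in E}w_j(\theta)\rho(\theta)\ge\bar\rho/36$, which contradicts the definition of $E$.

Let $Z_j=1/w_j(\theta^\star)$. This is the sum over $\theta$ of the square root of the likelihood ratio of $\theta$ to $\theta^\star$. Consequently,
$$\mathbb E[Z_{j+1}\mid\text{past}]=Z_j\sum_\theta w_j(\theta)(1-\rho(\theta))^{n'}.$$
The sum is always at most one. In a far iteration, every $\theta\notin E$ has $(1-\rho(\theta))^{n'}\le e^{-1}<1/2$, so the sum is at most $7/8$.

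**Counting bad iterations.** Let $F_j$ be the number of far iterations before $j$. We have shown that $Z_j(8/7)^{F_j}$ is a nonnegative supermartingale with initial value at most $N$. A bad iteration has $Z_j\ge L$. By optional stopping, the $(k+1)$-th far iteration exists and is bad with probability at most $(N/L)(7/8)^k$. The expected number of bad iterations is therefore at most
$$\sum_{k\ge0}\min\Big\{1,\frac NL\Big(\frac78\Big)^k\Big\}\le\Big\lceil8\ln\frac NL\Big\rceil+8\le9\ln\frac{eN}L\le\eta J.$$
Thus $j^\star$ is bad with probability at most $\eta$, and the total distance is at most $9\eta$. ∎

## C Analysis of the Hard Instances

Throughout, $S,K,\alpha,n,m,T$ are as in Theorem 3. We set
$$\epsilon=\frac{10^{-6}}K,\qquad W=2^{8/\epsilon},\qquad D=mW+n,\qquad\delta=\sqrt{\frac{32\ln(1/\alpha)}n}.$$
Note that $n=S/\epsilon^2$ and $\delta\le1/4$.

### C.1 Assigning Coins to the Tree

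The vertices of the tree are the strings in $\{\pm1\}^{\le n}$. Each internal vertex $v$ receives a coin $c(v)\in[D]$.

Given $Q\subseteq[D]$, the *density* of a nonempty set of internal vertices is the fraction whose coins lie in $Q$. An internal vertex $v$ is *$Q$-dense* if every nonempty terminal segment of the path from the root to $v$, inclusive, has density at least $\epsilon$. Let $\mathcal T(Q)$ be the union of the paths to all $Q$-dense vertices. Both the set of dense vertices and $\mathcal T(Q)$ grow with $Q$.

The following property is in the spirit of tree codes and their list-decodable versions (Schulman, 1996; Braverman and Efremenko, 2014).

**Lemma 7.** *There is an assignment such that the coins along each path from the root are distinct, and $|\mathcal T(Q)|\le4m/\epsilon$ whenever $|Q|\le m$.*

*Proof.* Assign coins from the root downwards, each uniformly among those not used by an ancestor. It suffices to consider $|Q|=m$. Any $k$ fixed vertices all receive coins in $Q$ with probability at most $(m/(D-n))^k=W^{-k}$.

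There are at most $(eD/m)^m\le W^{2m}$ choices of $Q$. There are at most $4^t$ subtrees with $t$ vertices that contain the root, and each has $2^t$ subsets. For $t\ge4m/\epsilon$, the probability that some such subtree has density at least $\epsilon$ for some $Q$ is therefore at most
$$W^{2m}8^tW^{-\epsilon t}\le8^tW^{-\epsilon t/2}=2^{-t}.$$
These probabilities sum to less than one, so some assignment avoids all of the events.

Finally, build $\mathcal T(Q)$ by adding the paths to dense vertices one at a time. Each addition is a terminal segment of such a path. Hence $\mathcal T(Q)$ is empty or has density at least $\epsilon$, which gives the size bound. ∎

Fix this assignment. For a vertex $v$, define
$$\zeta_v=\sum_{i\le|v|}v_i\,e_{c(v_{<i})}\in\{-1,0,1\}^D,$$
where $e_c$ is a standard basis vector.

In the *coin problem*, a model is a vector $\theta\in\{\pm1\}^D$, and querying coin $c$ returns a sample from $\mathcal N(\delta\theta_c,1)$. A leaf $z$ is *good* if $\langle\theta,\zeta_z\rangle\ge\delta n/2$.

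**Lemma 8.** *For every $\theta$, an adaptive algorithm with $n$ queries finds a good leaf with probability at least $1-\alpha$.*

*Proof.* At step $i$, query $c(z_{<i})$ and let $z_i$ be the sign of the sample. The variables $z_i\theta_{c(z_{<i})}$ are independent signs with mean $2\Phi(\delta)-1\ge3\delta/4$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality, their sum falls below $\delta n/2$ with probability at most $e^{-\delta^2n/32}=\alpha$. ∎

### C.2 Few Stages Under the Uniform Prior

We now prove the central estimate.

**Lemma 9.** *If $\theta$ is uniform on $\{\pm1\}^D$, then every $S$-stage algorithm with at most $m$ queries finds a good leaf with probability at most $0.052+\alpha$.*

*Proof.* Fix the private randomness. We may assume that there are exactly $S$ stages, some possibly empty, and that every list extends exactly to time $m$. We may also assume that the last list is completed, since additional samples can be ignored. Let $c_t$ and $y_t$ be the coin and sample at time $t$.

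**Step 1: The posterior.** After $t$ queries, the coordinates of $\theta$ are conditionally independent, with means
$$b_t(c)=\tanh\Big(\delta\sum_{s\le t:\,c_s=c}y_s\Big).$$
Each $b_t(c)$ is a martingale in $t$. Put $\xi_t=b_t(c_t)-b_{t-1}(c_t)$.

Given the past, $\xi_t$ is a $\delta$-Lipschitz function of $y_t$. Given also $\theta_{c_t}$, Gaussian concentration makes it $\delta^2$-sub-Gaussian about its mean. The two possible values of this mean differ by at most $2\delta^2$. Hoeffding's lemma then gives, for all real $\lambda$,
$$\mathbb E[e^{\lambda\xi_t}\mid\text{past}]\le e^{\lambda^2(\delta^2+\delta^4)/2}\le e^{\lambda^2\delta^2}.\tag{2}$$
In particular, $\mathbb E\xi_t^2\le2\delta^2$. With $b^*(c)=\max_t|b_t(c)|$, Doob's inequality yields
$$\mathbb E\sum_cb^*(c)^2\le4\sum_t\mathbb E\xi_t^2\le8\delta^2m.\tag{3}$$

**Step 2: Few coins on any path are queried early.** Fix a leaf $z$, and let $u_i=z_{<i}$ for $i\in[n]$. Let $Q_j$ be the set of coins queried by the end of stage $j$. Let $r_j$ be the largest $i$ for which $u_i$ is $Q_j$-dense, or zero if there is none. Then $r_1\le\dots\le r_S$, and we set $r_{S+1}=n$.

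For each $j\le S$ and $i>r_j$, the segment $u_{r_j+1},\dots,u_i$ has $Q_j$-density below $\epsilon$. To see this, take the smallest $i$ for which it fails. All proper initial parts of the segment have density below $\epsilon$, so all of its terminal parts have density at least $\epsilon$. Since $u_{r_j}$ is dense or $r_j=0$, it follows that $u_i$ is dense. This contradicts the definition of $r_j$.

Call $i$ *early* if $c(u_i)$ is queried in some stage $j$ with $r_j<i$. No index $i\le r_1$ is early. An early index in $(r_k,r_{k+1}]$ has its coin in $Q_k$, so this interval contains at most $\epsilon(r_{k+1}-r_k)$ early indices. In total, at most $\epsilon n$ indices are early.

**Step 3: Decomposition by stages.** Call a query *fresh* if it is among the first $K/\epsilon$ queries to its coin. At most $m\epsilon/K=\epsilon n$ coins have a query that is not fresh. Define
$$M_j(z)=\sum_{t\text{ fresh, in stage }j}\zeta_{z_{\le r_j}}(c_t)\,\xi_t.$$

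We compare $\sum_jM_j(z)$ with $\langle b_m,\zeta_z\rangle=\sum_iz_ib_m(c(u_i))$, one index at a time.

- If $i$ is not early and all queries to $c(u_i)$ are fresh, the two contributions of $i$ agree.
- At most $2\epsilon n$ indices remain. For each, the queries to $c(u_i)$ that are counted in $\sum_jM_j(z)$ are consecutive queries to that coin, because $r_j$ is nondecreasing. The two contributions thus differ by at most $3b^*(c(u_i))$.

The coins on the path are distinct, so the Cauchy–Schwarz inequality gives, for every $z$,
$$\langle b_m,\zeta_z\rangle\le\sum_jM_j(z)+3\Big(2\epsilon n\sum_cb^*(c)^2\Big)^{1/2}.\tag{4}$$
By (3), the last term has expectation at most $12\delta\sqrt{\epsilon nm}$.

**Step 4: The gain within a stage.** Condition on the history at the start of stage $j$. This fixes its list, and which entries of the list are fresh. Let $Q^{[k]}$ consist of the coins queried earlier and the first $k$ entries of the list. Let $U^{[k]}$ be the set of vertices in $\mathcal T(Q^{[k]})$ whose coin has a fresh query among these $k$ entries. These sets increase with $k$, and are all known at the start of the stage.

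Let $v_0$ be the root. Enumerate the children of the vertices in $\bigcup_kU^{[k]}$ as $v_1,v_2,\dots$, in the order in which their parents appear. Let $k_j$ be the actual length of the stage, and put
$$a_j=|U^{[k_j]}|,\qquad X_v=\sum_{t\text{ fresh, in stage }j}\zeta_v(c_t)\,\xi_t.$$

For every leaf $z$, we have $M_j(z)=X_{v_l}$ for some $l\le2a_j$. Indeed, take the largest $i\le r_j$ for which $c(u_i)$ has a fresh query in this stage. Then $u_i\in U^{[k_j]}$ and $M_j(z)=X_{z_{\le i}}$. If there is no such $i$, then $M_j(z)=0=X_{v_0}$.

For $\lambda>0$, define
$$Y_j=\sum_{l\ge0}\frac{\exp(\lambda X_{v_l}-\lambda^2\delta^2k_j)}{(l+1)(l+2)}.$$
Since $k_j$ is a bounded stopping time, (2) gives $\mathbb EY_j\le1$, and hence $\mathbb E\ln Y_j\le0$. Moreover,
$$\lambda\max_zM_j(z)\le\ln Y_j+\lambda^2\delta^2k_j+2\ln(2a_j+2).\tag{5}$$

Every vertex counted by some $a_j$ lies in $\mathcal T(Q_S)$, and is counted in at most $K/\epsilon$ stages. By Lemma 7,
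$$\frac1S\sum_ja_j\le\frac{4Km}{\epsilon^2S}=\frac{4K^2}{\epsilon^4}\le4\epsilon^{-6}.$$
Using concavity and $\epsilon\le10^{-6}$, we obtain
$$\sum_j2\ln(2a_j+2)\le2S\ln(2+8\epsilon^{-6})\le\frac S{4\epsilon}=\frac{\epsilon n}4.$$
Summing (5), taking expectations, and optimizing $\lambda$ gives
$$\mathbb E\sum_j\max_zM_j(z)\le\inf_{\lambda>0}\Big(\lambda\delta^2m+\frac{\epsilon n}{4\lambda}\Big)=\delta\sqrt{\epsilon nm}.\tag{6}$$

**Step 5: Conclusion.** By (4) and (6),
$$\mathbb E\max_z\langle b_m,\zeta_z\rangle\le13\delta\sqrt{\epsilon nm}=0.013\,\delta n.$$
The maximum is nonnegative, since a path can follow the signs of $b_m$. By Markov's inequality, it exceeds $\delta n/4$ with probability at most $0.052$.

Otherwise, the returned leaf $\hat z$ is good only if $\langle\theta-b_m,\zeta_{\hat z}\rangle\ge\delta n/4$. Given the data, Hoeffding's inequality bounds the probability of this event by $e^{-\delta^2n/32}=\alpha$. ∎

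### C.3 Reducing the Number of Models

The next step is a form of soft covering (Wyner, 1975), made uniform over algorithms. We use two published facts.

- Intersections of two halfspaces in $\mathbb R^D$ have VC dimension $O(D)$ (Blumer et al., 1989).
- For any distribution on a finite set and any family of VC dimension $d$, some multiset of $O(d/\gamma^2)$ points approximates the probability of every member of the family to within $\gamma$ (Talagrand, 1994).

**Lemma 10.** *There is a multiset $\Theta$ of at most $S\alpha^{-CK}$ points of $\{\pm1\}^D$ with the following property. If $\theta$ is uniform on $\Theta$, then every $S$-stage algorithm with at most $m$ queries finds a good leaf with probability at most $0.18$.*

*Proof.* Put $\Gamma=100e^{\delta^2m}$ and $\gamma=1/(100\Gamma)$. Choose $\Theta$ to approximate the uniform distribution on the cube to within $\gamma$ on all intersections of two halfspaces. Since $D=Se^{O(K)}$ and $e^{\delta^2m}=\alpha^{-32K}$, its size is at most $S\alpha^{-CK}$ for a universal $C$.

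As before, assume that exactly $m$ queries are made. Let $\mathbb E_0$ denote expectation when all samples are standard normal. The likelihood ratio of $\theta$ to this distribution is
$$\Lambda_\theta=\exp\Big(\delta\sum_t\theta_{c_t}y_t-\frac{\delta^2m}2\Big).$$
We have $\mathbb E_\theta\Lambda_\theta=e^{\delta^2m}$, so $\mathbb P_\theta(\Lambda_\theta>\Gamma)\le0.01$. It follows that
$$\mathbb P_\theta(\hat z\text{ is good})\le0.01+\mathbb E_0\int_0^\Gamma\mathbf 1\big\{\Lambda_\theta\ge s,\ \langle\theta,\zeta_{\hat z}\rangle\ge\delta n/2\big\}\,ds.$$

For a fixed transcript and a fixed $s$, the indicator describes an intersection of two halfspaces in $\theta$. Hence the average of the last term over $\Theta$ exceeds its average over the cube by at most $\Gamma\gamma=0.01$. The integral is at most $\Lambda_\theta\mathbf 1\{\hat z\text{ is good}\}$, so the average over the cube is at most $0.052+\alpha$ by Lemma 9. The total is at most $0.072+\alpha\le0.18$. ∎

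### C.4 Proof of Theorem 3

The arms are the coins and the leaves. For $\theta$ in the multiset of Lemma 10, define
$$f_\theta(c)=-\tfrac12+\delta\theta_c,\qquad f_\theta(z)=\Delta\,\mathbf 1\{z\text{ is good for }\theta\},\qquad\Delta=\frac mT=\frac1{50\sqrt T}.$$
The leaf that follows the signs of $\theta$ is good, so the optimal arms are exactly the good leaves. Every coin has a suboptimality gap in $[1/4,1]$. Adding $1/2$ to a coin's sample recovers the coin problem.

**Adaptive algorithms.** Lemma 8 proves part 1. Playing the resulting leaf for all remaining rounds gives $\mathbb ER_T\le n+\alpha\Delta T=n+\alpha m$.

**Identification with $S$ stages.** Consider a modified environment in which all leaves return standard normal samples. Over at most $T$ rounds, Pinsker's inequality bounds its total variation distance from the true environment by $\Delta\sqrt T/2=0.01$.

In the modified environment, samples from leaves are private randomness. Deleting the leaves from each list therefore turns an $S$-stage bandit algorithm into an $S$-stage algorithm for the coin problem. By Lemma 10, an $S$-stage algorithm with at most $m$ samples succeeds in the true environment with probability at most $0.19$, on average over $\Theta$. This proves part 2.

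**Regret with $S$ stages.** Run an $S$-stage algorithm for $T$ rounds, with $\theta$ uniform on $\Theta$. Draw $\tau$ uniformly from $[T]$, independently of the run. Let $E$ be the event that coins are played at most $m$ times and $x_\tau$ is a good leaf.

In the modified environment, consider the coin algorithm that performs this run and returns $x_\tau$. It returns an arbitrary leaf instead if $x_\tau$ is a coin or an $(m+1)$-th coin query is requested. This algorithm succeeds on $E$. Hence $\mathbb P(E)\le0.19$ in the true environment.

If coins are played more than $m$ times, then $R_T\ge m/4$. Otherwise, $R_T$ is at least $\Delta T=m$ times the fraction of suboptimal plays. In both cases,
$$R_T\ge\frac m4\,\mathbb P(E^c\mid\theta,\text{ the run}).$$
Taking expectations gives $\mathbb ER_T\ge0.81\,m/4\ge m/5$ on average over $\Theta$, and hence under some model. This completes part 3. ∎
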